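# Concave envelopes of supermodular functions through folding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of a theorem of Tawarmalani, Richard, and Xiong: the concave envelope of a real function over $[0,1]^n$ is its Lovász extension if and only if the function is supermodular on the vertices and concave-extendable from them. The proof follows a single pair of points, whose difference is folded at most $n-1$ times until it becomes constant. It needs no linear programming, no supporting hyperplanes, and no limits. The same argument gives the envelope of a supermodular concave-extendable function over the convex hull of a lattice family. We also verify directly the formula of these authors for the convex envelope of $xf(y)$ over the unit hypercube when $f$ is convex and non-increasing.

## 1 Introduction and Motivation

Global optimization algorithms obtain bounds by replacing nonlinear functions with concave overestimators or convex underestimators. The best such replacements are the envelopes, for which closed forms are rare. Tawarmalani, Richard, and Xiong [15] obtained a closed form for a large class. Their main result, Theorem 3.3 in [15], states that the concave envelope of $f$ over $[0,1]^n$ is its Lovász extension exactly when $f$ is supermodular on $\{0,1\}^n$ and concave-extendable from this set. The theorem unifies many earlier formulas and remains in use; see [8, 16].

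The substance of the theorem is that the Lovász extension of a supermodular function is concave, a fact due to Choquet [4] and Lovász [10]. Three elementary proofs serve as our points of comparison.

- The *greedy* proof [2, 7, 10, 15] constructs an affine function for each ordering of the coordinates. It shows that this function overestimates $f$ at every vertex and that it is tight on the corresponding simplex.
- The *uncrossing* proof [6, 11] modifies a weighted family of vertices until it becomes a chain. It needs a potential function to measure progress, together with a compactness or approximation argument.
- The proof of Alfonsi [1], written for monotone set functions, approximates by integer-valued vectors and halves them by means of a combinatorial identity.

The proof given here constructs no overestimator and handles no family of vertices. It rests on two moves applied to a pair of points $(x,y)$. Adding a constant to $x$ translates the difference $x-y$. Passing to $(x\vee y,\,x\wedge y)$ replaces the difference by its absolute value. Together, these moves fold the real line so that two distinct coordinates of $x-y$ coincide. Once all coordinates coincide, there is nothing left to prove.

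The properties of the Lovász extension that justify the two moves are standard. It is also known that they imply concavity; see [3, 4, 9, 12, 14]. Our contribution is the proof, and we discuss its relation to these works after Lemma 3.1.

In Section 2, we fix notation and reduce the theorem to a concavity statement. In Section 3, we prove that statement and deduce Theorem 3.3 of [15], along with its version for lattice families. In Section 4, we treat the other principal result of [15], which concerns $xf(y)$ for convex non-increasing $f$. We conclude in Section 5. None of the proofs relies on a cited result.

## 2 Preliminaries

In this section, we recall the definitions and record the easy half of the envelope formula. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the $i^{\text{th}}$ unit vector. The operations $x\vee y$, $x\wedge y$, and $|x|$ are the componentwise maximum, minimum, and absolute value.

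**Definition 2.1.** *Let $S$ be a polytope, $X\subseteq S$, and $f:S\to\mathbb R$. We denote by $\operatorname{conc}_S(f|_X)$ the pointwise infimum of all concave $h:S\to\mathbb R$ that satisfy $h\ge f$ on $X$. The choice $X=S$ gives the concave envelope $\operatorname{conc}_S(f)$. We say that $f$ is concave-extendable from $X$ if $\operatorname{conc}_S(f)=\operatorname{conc}_S(f|_X)$.*

Convex envelopes are defined symmetrically.

**Definition 2.2.** *A nonempty set $X\subseteq\{0,1\}^n$ is a lattice family if it is closed under $\vee$ and $\wedge$. A function $f$ is supermodular on $X$ if $f(u)+f(v)\le f(u\vee v)+f(u\wedge v)$ for all $u,v\in X$.*

For $x\in\mathbb R^n$ and $t\in\mathbb R$, let $[x>t]$ be the binary vector whose $i^{\text{th}}$ coordinate is $1$ exactly when $x_i>t$. For $x\in[0,1]^n$, we have

$$
x=\int_0^1[x>t]\,dt,\qquad\text{and we define}\qquad f^{\mathcal K}(x)=\int_0^1 f([x>t])\,dt. \tag{1}
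$$

All integrals in this paper are integrals of step functions, and hence finite sums. Clearly, $f^{\mathcal K}=f$ on binary vectors.

The function $f^{\mathcal K}$ is the *Lovász extension* used in [15]. To see this, take a permutation $\pi$ and let $v^\pi_k=e_{\pi(1)}+\dots+e_{\pi(k)}$, with $v_0^\pi=0$. On the simplex $\Delta_\pi=\{x\mid 1\ge x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\ge0\}$ of Kuhn's triangulation, (1) reads

$$
f^{\mathcal K}(x)=\ell_\pi(x):=\sum_{k=0}^n\big(x_{\pi(k)}-x_{\pi(k+1)}\big)f(v^\pi_k), \tag{2}
$$

where $x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$. This is the affine interpolation of $f$ at the vertices of $\Delta_\pi$.

**Lemma 2.3.** *Let $X\subseteq\{0,1\}^n$, $S=\operatorname{conv}(X)$, and $f:S\to\mathbb R$. Assume that $[x>t]\in X$ for all $x\in S$ and $t\in[0,1)$, as is the case when $X=\{0,1\}^n$. Then, on $S$,*

$$
\operatorname{conc}_S(f)\ \ge\ \operatorname{conc}_S(f|_X)\ \ge\ f^{\mathcal K}. \tag{3}
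$$

*The second inequality is an equality throughout $S$ if and only if $f^{\mathcal K}$ is concave on $S$.*

*Proof.* The first inequality holds by definition. If $h$ is concave and $h\ge f$ on $X$, then (1) and Jensen's inequality give $h(x)\ge\int_0^1h([x>t])\,dt\ge f^{\mathcal K}(x)$. This proves the second inequality. If $f^{\mathcal K}$ is concave, it is itself such an $h$, and equality holds. Conversely, equality makes $f^{\mathcal K}$ an infimum of concave functions. ∎

## 3 Concave envelopes of supermodular functions

In this section, we prove the main theorem. By Lemma 2.3, it only remains to decide when $f^{\mathcal K}$ is concave. We allow the value $-\infty$ in the next lemma because this leaves the proof unchanged and will take care of lattice families.

**Lemma 3.1** (Choquet [4], Lovász [10]). *Let $f:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ be finite at $0$ and $\mathbf 1$. Then $f^{\mathcal K}$ is concave on $[0,1]^n$ if and only if $f$ is supermodular.*

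*Proof.* For binary $u$ and $v$, (1) gives $f^{\mathcal K}\big(\frac{u+v}2\big)=\frac12f(u\vee v)+\frac12f(u\wedge v)$. Hence concavity implies supermodularity.

Now let $f$ be supermodular. By (1), subtracting an affine function from $f$ subtracts the same function from $f^{\mathcal K}$. This affects neither property, so we may assume that $f(0)=f(\mathbf 1)=0$. Then

$$
L(x)=\int_{-\infty}^{\infty}f([x>t])\,dt
$$

extends $f^{\mathcal K}$ to $\mathbb R^n$, and

$$
L(\alpha x+c\mathbf 1)=\alpha L(x)\qquad(\alpha>0,\ c\in\mathbb R), \tag{4}
$$

$$
L(x)+L(y)\le L(x\vee y)+L(x\wedge y). \tag{5}
$$

Here, (4) is a change of variable in the integral, and (5) is the supermodular inequality for $[x>t]$ and $[y>t]$, integrated over $t$. Since $L$ is positively homogeneous, it suffices to show that $L(x)+L(y)\le L(x+y)$.

Suppose not, and choose a violating pair $(x,y)$ for which $x-y$ has the fewest distinct coordinate values. There are at least two values, since (4) gives equality when $x-y$ is constant. Add a multiple of $\mathbf 1$ to $x$ so that two of these values become opposite numbers; by (4), the pair still violates the inequality. The pair $(x\vee y,\,x\wedge y)$ has the same sum, so by (5) it violates the inequality too. But its difference is $|x-y|$, which has fewer distinct values, a contradiction. ∎

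Read forward, the proof reaches a pair with constant difference after at most $n-1$ uses of (5).

**Example 3.2.** Let $x=(5,1,0)$ and $y=(0,0,3)$. Their difference $(5,1,-3)$ is folded at $1$ to $(4,0,4)$, and then at $2$ to $(2,2,2)$. The corresponding inequalities are

$$
\begin{aligned}
L(5,1,0)+L(0,0,3)&=L(4,0,-1)+L(0,0,3)\le L(4,0,3)+L(0,0,-1)\\
&=L(2,-2,1)+L(0,0,-1)\le L(2,0,1)+L(0,-2,-1)=L(5,1,3).
\end{aligned}
$$

Every equality is an instance of (4), and every inequality is an instance of (5). ∎

We next relate this proof to earlier work. The integral $L$ and properties (4) and (5) are classical; see [2, 4, 11]. The principle that a positively homogeneous supermodular functional is superadditive goes back to Choquet [4] and was examined by König [9]. Marinacci and Montrucchio [12] proved versions for homogeneous functionals and for translation-invariant ones, and Chateauneuf and Cornet [3] studied functionals with both properties. Shifting by a constant before taking $\vee$ and $\wedge$ is the *translation submodularity* of discrete convex analysis [13]. As we recall it, Murota and Shioura [14] derive midpoint convexity from the same kind of assumptions, which makes theirs the closest earlier argument. We have not seen the fold $d\mapsto|d+c\mathbf 1|$ used to prove Lemma 3.1. However, we did not have the full texts of [3, 9, 12, 14] at hand and cannot exclude that one of them contains a similar induction.

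**Theorem 3.3** (Theorem 3.3 in [15]). *Let $f:[0,1]^n\to\mathbb R$. Then $\operatorname{conc}_{[0,1]^n}(f)=f^{\mathcal K}$ if and only if $f$ is supermodular on $\{0,1\}^n$ and concave-extendable from $\{0,1\}^n$.*

*Proof.* Take $X=\{0,1\}^n$ in (3). The envelope equals $f^{\mathcal K}$ if and only if both inequalities are equalities. Equality in the first is the definition of concave-extendability. By Lemmas 2.3 and 3.1, equality in the second is equivalent to supermodularity. ∎

The proof of the main theorem is now complete. In [15], the same conclusion is reached through a primal-dual pair of linear programs, the subdivision it induces, and the greedy solution. The greedy proof can also be made short once the linear programs are removed, but it must still produce the overestimators $\ell_\pi$ and establish their validity. Here, their validity is a consequence of the theorem.

**Corollary 3.4.** *If $f:[0,1]^n\to\mathbb R$ is supermodular on $\{0,1\}^n$ and concave-extendable from this set, then $\operatorname{conc}_{[0,1]^n}(f)=\min_\pi\ell_\pi$.*

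*Proof.* The concave function $f^{\mathcal K}-\ell_\pi$ vanishes on $\Delta_\pi$. It therefore has a local, and hence global, maximum of $0$ at any interior point of $\Delta_\pi$. Thus $f^{\mathcal K}\le\ell_\pi$ on $[0,1]^n$, with equality on $\Delta_\pi$, and these simplices cover $[0,1]^n$. ∎

We now turn to lattice families. The treatment in [15] uses total unimodularity and a theorem that extends a supermodular function from a lattice family to all of $\{0,1\}^n$. Neither is needed here.

**Corollary 3.5** (Corollary 3.4 in [15]). *Let $X$ be a lattice family and $S=\operatorname{conv}(X)$. Let $f:S\to\mathbb R$ be supermodular on $X$ and concave-extendable from $X$. Then $f^{\mathcal K}$ is well-defined on $S$, and $\operatorname{conc}_S(f)=f^{\mathcal K}$.*

*Proof.* Define $\varphi$ on $\{0,1\}^n$ to be $f$ on $X$, zero on $\{0,\mathbf 1\}\setminus X$, and $-\infty$ elsewhere. The supermodular inequality is trivial when one of the two points is $0$ or $\mathbf 1$, or has value $-\infty$. Hence $\varphi$ is supermodular, and $\varphi^{\mathcal K}$ is concave by Lemma 3.1. Being finite on $X$, it is finite on $S$.

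Let $x\in S$ and $t\in[0,1)$. The vector $[x>t]$ stays constant when $t$ increases slightly, so the finiteness of $\varphi^{\mathcal K}(x)$ forces $[x>t]\in X\cup\{0,\mathbf 1\}$. If $0\notin X$, the least element of $X$ has a coordinate equal to $1$. This coordinate equals $1$ throughout $S$, so $[x>t]\ne0$. Symmetrically, if $\mathbf 1\notin X$, then $[x>t]\neq\mathbf 1$. Therefore $[x>t]\in X$. It follows that $f^{\mathcal K}$ is well-defined on $S$ and equals the concave function $\varphi^{\mathcal K}$ there. Lemma 2.3 completes the proof. ∎

In [15], $S$ is a nonempty subset of $[0,1]^n$ described by constraints of the forms $x_i\ge x_j$, $x_i=0$, and $x_i=1$. These constraints are preserved by $\vee$, by $\wedge$, and by $x\mapsto[x>t]$ for $t\in[0,1)$. The binary points of $S$ therefore form a lattice family, whose convex hull is $S$ by (1). Hence Corollary 3.5 covers these sets.

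## 4 Convex envelopes of functions of the form $xf(y)$

In this section, we verify the second envelope formula of [15]. The original proof applies a theorem on orthogonal disjunctions to each of $2^n$ cells. We instead split the first integral in (1) in two and use the standard convexity of the perspective function [5].

**Theorem 4.1** (Theorem 4.1 in [15]). *Let $f:[0,1]^n\to\mathbb R$ be convex and non-increasing. The convex envelope of $g(x,y)=xf(y)$ over $[0,1]\times[0,1]^n$ is*

$$
h(x,y)=\begin{cases}x\,f\!\left(\dfrac{y\wedge x\mathbf 1}{x}\right)&\text{if }x>0,\\[2mm] 0&\text{if }x=0.\end{cases}
$$

In [15], the value at $x=0$ is written as the recession function of $f$ at the origin, which is $0$.

*Proof.* For $x>0$, let $u=(y\wedge x\mathbf 1)/x$. Since $y\le u\le\mathbf 1$ and $f$ is non-increasing, $h\le g$. Equality holds when $x\in\{0,1\}$.

Next, we show that $h$ is convex. On the cone $\{(x,w)\mid 0\le w\le x\mathbf 1\}$, let $p(x,w)=xf(w/x)$, with $p(0,0)=0$. This function is positively homogeneous, and it is subadditive by the convexity of $f$. It is therefore convex, and it is non-increasing in $w$. Each coordinate of $y\wedge x\mathbf 1$ is concave in $(x,y)$, so $h(x,y)=p(x,\,y\wedge x\mathbf 1)$ is convex.

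Finally, let $q\le g$ be convex and let $0<x<1$. Splitting (1) at $t=x$ gives

$$
(x,y)=x\,(1,u)+(1-x)\,(0,v),\qquad v=\frac{y-(y\wedge x\mathbf 1)}{1-x}\in[0,1]^n.
$$

Hence $q(x,y)\le x\,g(1,u)+(1-x)\,g(0,v)=h(x,y)$. For $x\in\{0,1\}$, we have $q\le g=h$. Thus $h$ is the largest convex underestimator of $g$. ∎

## 5 Conclusion

We proved that the Lovász extension is the concave envelope of a function over the unit hypercube exactly when the function is supermodular on the vertices and concave-extendable from them. The proof has two ingredients: Jensen's inequality, and a fold that reduces the number of distinct coordinates in the difference of two points. Because the fold only compares function values, it tolerates the value $-\infty$, and the result for lattice families follows from the same lemma. The threshold representation behind this proof also gave a direct derivation of the convex envelope of $xf(y)$ for convex non-increasing $f$.
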